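# Compression by a High-Dimensional Multi-Layer Generalized Linear Model: The Exact Rate–Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupling principle assigns to each multi-layer generalized linear model (ML-GLM) an equivalent scalar channel with additive white Gaussian noise (AWGN). This paper asks how small that noise can be made when depth, widths and activations are all free, but the output is limited to $R$ nats per input element. For every source of finite variance, the optimum is the noise level at which the scalar channel itself carries $R$ nats. The resulting rate–distortion function equals Shannon's if and only if the source is Gaussian. Two layers approach it, whereas one layer does not. If no layer is more than $K$ times as wide as the input, the least excess rate over all depths, activations and estimators is of exact order $\log\log K/\log K$. The lower bound rests on a new inequality for scalar Gaussian channels. An extension gives the optimal performance behind a fixed sensing front end.

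## I. Introduction

This paper studies the ML-GLM [1], [2],
$$
\boldsymbol y=f_L\big(\boldsymbol H^{(L)}\cdots f_1(\boldsymbol H^{(1)}\boldsymbol x;\boldsymbol A^{(1)})\cdots;\boldsymbol A^{(L)}\big),
$$
as a data converter. The weighting matrices $\boldsymbol H^{(\ell)}$ are Gaussian and known to the estimator. The activations $f_\ell$ act componentwise and may use private randomness $\boldsymbol A^{(\ell)}$. The last activation takes finitely many values. For $L=1$, the model covers quantized compressed sensing and receivers with low-resolution analog-to-digital converters.

Zhang, Zou and Yang [1], extending Guo and Verdú [3], argued by the replica method that minimum mean square error (MMSE) estimation in this model decouples. Each input element effectively passes through a scalar AWGN channel, whose variance $\eta$ depends on the network. They compute $\eta$ for a given network. We ask the inverse question: *over all networks with a given number of output bits, how small can $\eta$ be, and how deep and wide must the network be to get there?*

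For a fixed network, the limiting mutual information was established for one layer in [4], for two in [5], and for any number by Chen and Xia [6]. Reeves [7] expressed such formulas through Legendre transforms, and we use his viewpoint. These works do not optimize over networks.

The closest work on compression is that of Kipnis, Reeves and Eldar [8] and Kipnis and Reeves [9]. A random spherical codebook of exponential size imitates an AWGN channel with signal-to-noise ratio $\mathrm{snr}$ at rate $\frac12\log(1+\mathrm{snr})$. The optimal quantizer of [10] first estimates the input, and so needs to know the sensing matrix. Shallow sign autoencoders miss Shannon's bound for Gaussian data [11], and deeper decoders were studied in [12]. Sparse regression codes and related schemes reach that bound by a sequential search for large correlations [13]–[15]. To our knowledge, the limit for feed-forward random networks has not been determined.

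The major findings are as follows.

- The least rate that yields equivalent noise $\eta$ is $I(X;X+\sqrt\eta Z)$, where $X$ is one input element and $Z$ is standard normal. Two layers are sufficient and necessary to approach it.
- With relative width at most $K$, the least excess rate is $\Theta(\log\log K/\log K)$ for every source. Further layers do not change this order.
- Behind a fixed front end, the best digital back end is equivalent to adding AWGN to the output of the front end, at a rate equal to the mutual information of that channel.

The proofs use the theorem of [6] and standard facts about Gaussian channels. They do not assume the replica claims of [1].

## II. System Model and Problem Formulation

The input $\boldsymbol x=\boldsymbol x^{(1)}$ has $N=N_1$ independent elements distributed as a nonconstant $X$, with $\rho_1=\mathbb EX^2<\infty$. For $1\le\ell\le L$,
$$
\boldsymbol z^{(\ell)}=\boldsymbol H^{(\ell)}\boldsymbol x^{(\ell)},\qquad x^{(\ell+1)}_a=f_\ell\big(z^{(\ell)}_a,A^{(\ell)}_a\big),\qquad \boldsymbol y=\boldsymbol x^{(L+1)}.
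$$
The matrix $\boldsymbol H^{(\ell)}\in\mathbb R^{N_{\ell+1}\times N_\ell}$ has $\mathcal N(0,1/N_\ell)$ elements, and the $A_a^{(\ell)}$ are uniform on $[0,1]$. All these variables are independent. The different scaling in [1] can be absorbed into $f_\ell$. We write $\mathcal H$ for the collection of weights, and let $N\to\infty$ with $L$ and the $f_\ell$ fixed and $N_\ell/N\to n_\ell\in(0,\infty)$.

The letters $G,V,W,Z$ denote standard normal variables, with density $\gamma$ and upper tail $Q$. Put $\rho_{\ell+1}=\mathbb Ef_\ell(\sqrt{\rho_\ell}G,A)^2$. We assume only that $f_\ell$ is measurable, that $\rho_{\ell+1}>0$, and that $\mathbb Ef_\ell(\sqrt{\rho'_\ell}G,A)^2<\infty$ for some $\rho_\ell'>\rho_\ell$.

A layer is *regular* if $\|\boldsymbol x^{(\ell)}\|^2/N$ is uniformly integrable in $N$. The input and all bounded layers are regular. So is every layer obtained from a regular one by an activation with $|f(z,A)|\le C|z|+g(A)$ and $\mathbb Eg(A)^2<\infty$.

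If $f_L$ takes values in a finite set $\mathcal Y$, the *rate*, *width* and error of the network are
$$
R=n_{L+1}\log|\mathcal Y|,\qquad \max_{\ell\ge2}n_\ell,\qquad \mathrm{MSE}_N=\tfrac1N\mathbb E\big\|\boldsymbol x-\mathbb E[\boldsymbol x|\boldsymbol y,\mathcal H]\big\|^2 .
$$
Let $R_K(D)$ be the infimum of the rates of networks of any depth that have width at most $K$ and $\limsup\mathrm{MSE}_N\le D$.

For the scalar channel $\sqrt rX+Z$, let $I_X(r)$ be the mutual information and $m(r)$ the MMSE. Then $I_X'=m/2$ by the I-MMSE relation [16], and $m$ decreases strictly and continuously from $\operatorname{Var}X$ to $0$. For $0<D<\operatorname{Var}X$, define $r_D$ by $m(r_D)=D$. Thus $\eta=1/r_D$ is the equivalent noise that corresponds to error $D$. Finally, put
$$
\Lambda(x)=\frac{\log(x+16)}{\log\log(x+16)} .
$$
Both $\Lambda(x)$ and $x\Lambda(1/x)$ increase with $x>0$.

## III. Asymptotic Analysis for Two-Layer Case

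### A. Results for Compression by 2L-GLM

**Theorem 1 (Achievability: 2-layer).** *For $0<D<\operatorname{Var}X$, as $K\to\infty$,*
$$
R_K(D)\le I_X(r_D)+\Big(\frac{\rho_1r_D}{4}+o(1)\Big)\frac{\log\log K}{\log K}.
$$
*The bound is achieved by two deterministic layers of the form*
$$
z\mapsto\mathbb 1\{z>\tau\sqrt{\rho}\},\qquad z\mapsto\lfloor\omega z\rfloor\bmod 2,\tag{1}
$$
*where $\rho$ is the power entering the first of them.*

*Remark 1:* The first layer marks the few directions that correlate strongly with the input, an idea used sequentially in [13], [15]. The second is the periodic quantizer of Boufounos [17]. It serves as a hash, in the spirit of binning [18].

*Remark 2:* For the same equivalent noise, the spherical codes of [9] spend $\frac12\log(1+\rho_1r_D)$. This is strictly more than $I_X(r_D)$ unless $X$ is centered Gaussian.

We prove a more general statement, which is reused in Section IV-D.

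**Lemma 1 (Simulating AWGN).** *Let $\boldsymbol v=\boldsymbol x^{(k)}$ be regular, and write $n=n_k$, $\rho=\rho_k$ and $i(r)=\lim\frac1NI(\boldsymbol v;\sqrt r\boldsymbol v+\boldsymbol Z|\mathcal H)$. Fix $r>0$ and $\tau\ge1$, and let*
$$
p=Q(\tau),\qquad\alpha=\frac{r\rho\,p(1-p)}{\gamma(\tau)^2},\qquad R>i(r)+n\rho r\,\frac{\log\tau+C_0}{\tau^2},
$$
*where $C_0$ is an absolute constant. Append the layers (1) to $\boldsymbol v$, with relative widths $n\alpha$ and $R/\log2$. For every $\varepsilon>0$ there are $\omega$ and a randomized estimate $\hat{\boldsymbol Y}(\boldsymbol y,\mathcal H)$ such that*
$$
\limsup\tfrac1N\mathbb E\|\hat{\boldsymbol Y}-\sqrt r\boldsymbol v-\boldsymbol Z\|^2\le\varepsilon .
$$
*Here $\boldsymbol Z$ is standard Gaussian and independent of $\boldsymbol x$, $\boldsymbol v$ and the weights preceding $\boldsymbol v$.*

To deduce Theorem 1, take $k=1$ and $r=r_D+1/K$. Some bounded Lipschitz $g$ satisfies $\mathbb E(X-g(\sqrt rX+Z))^2<D$. Applying $g$ componentwise to $\hat{\boldsymbol Y}$ gives error at most $D$ when $\varepsilon$ is small. Choose $\tau$ so that $\alpha=K$. Then $\tau^2\sim2\log K$, which gives the stated rate, and $R/\log 2\le K$ for large $K$.

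The next two subsections prove Lemma 1.

### B. Information Analysis, Part 1: The Layer Recursion

For $t\ge0$, let $\boldsymbol U_t=\sqrt t\boldsymbol x+\boldsymbol Z'$ be side information with independent standard Gaussian noise. Define
$$
i_\ell^t(r)=\lim_{N\to\infty}\tfrac1NI\big(\boldsymbol x^{(\ell)};\sqrt r\boldsymbol x^{(\ell)}+\boldsymbol Z\,\big|\,\mathcal H,\boldsymbol U_t\big).
$$
In particular, $i_1^t(r)=I_X(r+t)-I_X(t)$. We drop $t$ when it is fixed. By I-MMSE, such a limit is concave, with slope between $0$ and $\frac{n_\ell}2\min(\rho_\ell,1/r)$. Its transform is
$$
i_\ell^*(\nu)=\sup_{r\ge0}\big[i_\ell(r)-n_\ell r\nu/2\big].
$$

For $0\le\nu\le\rho_\ell$, consider the scalar model
$$
z=\sqrt{\rho_\ell-\nu}\,V+\sqrt\nu\,W,\qquad S=\sqrt rf_\ell(z,A),\qquad Y=S+Z,
$$
with $V,W,A,Z$ independent. Define four functions of $(\nu,r)$:
$$
\Phi_\ell=I(S;Y|V),\quad a_\ell=\mathbb E\big[\mathbb E[W|V,Y]^2\big],\quad b_\ell=\operatorname{mmse}(S|V,Y),\quad\delta_\ell=2\Phi_\ell-a_\ell .
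$$
Call $f_\ell$ *smooth* if it is $C^\infty$ with compact support. In that case $\Phi_\ell$ is nondecreasing, concave and $C^1$ in $\nu$, and
$$
2\nu\,\partial_\nu\Phi_\ell=a_\ell,\qquad2r\,\partial_r\Phi_\ell=b_\ell .\tag{2}
$$

These facts are standard; see [4, App. B.2] and [16]. Indeed, by the heat equation, $2\partial_\nu\Phi_\ell$ is the mean Fisher information of $Y$ about the location $\sqrt{\rho_\ell-\nu}V$. The score equals both $\mathbb E[W|V,Y]/\sqrt\nu$ and $\mathbb E[\sqrt r\,\partial_zf_\ell(z,A)Z|V,Y]$. The second expression has a mean square that is continuous in $\nu$ and decreases as $V$ reveals less about $z$.

The first tool is a continuity estimate of a familiar kind [19].

**Lemma 2.** *For square-integrable vectors and any side variable $B$, all independent of $\boldsymbol Z$,*
$$
\Big|\sqrt{I(\boldsymbol S;\boldsymbol S+\boldsymbol Z|B)}-\sqrt{I(\boldsymbol S';\boldsymbol S'+\boldsymbol Z|B)}\Big|\le\sqrt{\mathbb E\|\boldsymbol S-\boldsymbol S'\|^2/2}.
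$$

*Proof.* Write $\boldsymbol S+\boldsymbol Z=(\boldsymbol S'+\sqrt{1-\lambda}\boldsymbol Z_1)+(\boldsymbol S-\boldsymbol S'+\sqrt\lambda\boldsymbol Z_2)$ and reveal both summands. By concavity in the signal-to-noise ratio, the first information is at most
$$
\frac{I(\boldsymbol S';\boldsymbol S'+\boldsymbol Z|B)}{1-\lambda}+\frac{\mathbb E\|\boldsymbol S-\boldsymbol S'\|^2}{2\lambda}.
$$
Minimize over $\lambda\in(0,1)$ and use symmetry. ∎

**Lemma 3 (Recursion).** *For smooth activations and every $t\ge0$, the limits $i_\ell^t$ exist. With $\hat r_\ell=2(n_{\ell+1}/n_\ell)\partial_\nu\Phi_\ell$, they satisfy*
$$
i_{\ell+1}(r)=\min_{0\le\nu\le\rho_\ell}\big\{n_{\ell+1}\Phi_\ell(\nu,r)+i_\ell^*(\nu)\big\},\tag{3}
$$
$$
i_{\ell+1}(r)=\min_{0\le\nu\le\rho_\ell}\big\{\tfrac12n_{\ell+1}\delta_\ell(\nu,r)+i_\ell(\hat r_\ell(\nu,r))\big\}.\tag{4}
$$

*Proof.* The two right sides are equal. To see this, write $\Phi_\ell$ as the minimum of its tangent lines in $\nu$, and use (2) together with the duality $i_\ell(r')=\min_{0\le\nu\le\rho_\ell}[i_\ell^*(\nu)+n_\ell r'\nu/2]$.

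Theorem 1.1 of [6] applies to smooth activations and a bounded i.i.d. input that is not almost surely zero, without side information. Its free energy is $-n_{\ell+1}/2-i_{\ell+1}(r)$. In our notation, it states that the limits exist and that
$$
i_{\ell+1}(r)=\inf_{\lambda\ge0,\ \nu}\ \sup_{r'\ge0,\ \nu'}\big\{n_{\ell+1}\Phi_\ell(\nu',r)+\lambda(\nu-\nu')+i_\ell(r')-n_\ell r'\nu/2\big\},
$$
where $\nu,\nu'\in[0,\rho_\ell]$. Since $\Phi_\ell$ is concave and nondecreasing, this is (3).

To include side information, prepend a layer $0$ of width $N$ whose input is the all-one vector. Its weighted outputs $G_a$ are i.i.d. standard normal and known from the weights. Represent an element of $\boldsymbol U_t$ as an increasing function of $G_a$, and the corresponding input element as $f_0(G_a,A_a)$. If $f_0$ is smooth, the cited theorem applies. It gives $i_0=0$, then $i_1(r)=I(X;\sqrt rX+Z|G)$, and then (3) for the remaining layers.

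For general $f_0$, approximate it in $L^2$ by smooth functions with the same second moment. The later activations are Lipschitz, so the resulting mean square error per element in each layer is small uniformly in $N$. By Lemma 2, the limits exist and the approximations converge to them locally uniformly. Formula (4) passes to the limit because $\hat r_\ell(\cdot,r)$ is bounded. ∎

**Lemma 4 (General activations).** *Let smooth $\tilde f_\ell$ converge to $f_\ell$ in $L^2(\mathcal N(0,\rho_\ell')\otimes\mathrm{Unif}[0,1])$, and mark their quantities with a tilde.*

1. *At a regular layer, $i_\ell^t$ exists and $\tilde i_\ell^t\to i_\ell^t$ locally uniformly.*
2. *At a finite-valued layer, $\frac1NH(\boldsymbol x^{(\ell)}|\mathcal H,\boldsymbol U_t)\to i_\ell^t(\infty)$.*
3. *If layers $\ell$ and $\ell+1$ are regular, then for $0<\nu\le\rho_\ell$ and $r'\ge0$,*
$$
\min\big\{n_{\ell+1}\Phi_\ell(\nu,r),\ i_\ell(r')-n_\ell r'\nu/2\big\}\le i_{\ell+1}(r)\le n_{\ell+1}\Phi_\ell(\nu,r)+i_\ell^*(\nu).\tag{5}
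$$

*Proof.* Run both networks with the same input, weights and private randomness. Given the preceding layers, the pairs $(z_a,\tilde z_a)$ are i.i.d. Gaussian. Their covariance is the normalized Gram matrix of $(\boldsymbol x^{(\ell)},\tilde{\boldsymbol x}^{(\ell)})$.

Gaussian densities with variance near $\rho_\ell$ are bounded by a constant times the $\mathcal N(0,\rho'_\ell)$ density. This gives a weak law of large numbers that is uniform in the covariance. By density of smooth functions, it also makes the second moments of $(f_\ell(z,A),\tilde f_\ell(\tilde z,A))$ continuous in the covariance and in the activations.

By induction, each Gram matrix converges in probability as $N\to\infty$, and all four entries of its limit tend to $\rho_\ell$ along the approximation. At a regular layer, uniform integrability gives $\limsup_N\frac1N\mathbb E\|\boldsymbol x^{(\ell)}-\tilde{\boldsymbol x}^{(\ell)}\|^2\to0$. Lemma 2 proves part 1. Part 2 follows from Fano's inequality applied to each element.

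For smooth activations, (5) follows from (3). For its lower bound, distinguish whether the minimizer lies above or below $\nu$. Now pass to the limit with $\nu/\rho_\ell$ fixed. The $\Phi$ terms converge by Lemma 2. The transforms converge because their suprema may be restricted to $r\le1/\nu$. ∎

### C. Information Analysis, Part 2: Proof of Lemma 1

Let $\boldsymbol H$ be the first appended matrix and $\boldsymbol s\in\{0,1\}^M$ the hidden layer, so that $M/N_k\to\alpha$. Here $t=0$.

**Step 1: The hidden layer simulates AWGN.** Put
$$
\mathcal T(\boldsymbol s)=\frac{\boldsymbol H^T(\boldsymbol s-p\boldsymbol 1)}{\sqrt{\alpha p(1-p)}}.
$$
Let $\boldsymbol z=\boldsymbol H\boldsymbol v$, and let $\boldsymbol P$ project onto $\boldsymbol v^\perp$. Given the preceding layers, $\boldsymbol H\boldsymbol P$ is independent of $\boldsymbol z$. Hence, for a vector $\boldsymbol Z$ as in the lemma,
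$$
\boldsymbol H^T(\boldsymbol s-p\boldsymbol 1)=\frac{\boldsymbol z^T(\boldsymbol s-p\boldsymbol 1)}{\|\boldsymbol v\|^2}\,\boldsymbol v+\frac{\|\boldsymbol s-p\boldsymbol 1\|}{\sqrt{N_k}}\,\boldsymbol P\boldsymbol Z .
$$
The two coefficients converge in probability to $\alpha\gamma(\tau)/\sqrt\rho$ and $\sqrt{\alpha p(1-p)}$. The operator norm $\|\boldsymbol H\|$ has bounded moments and $\boldsymbol v$ is regular. Therefore
$$
\mathbb E\|\mathcal T(\boldsymbol s)-\sqrt r\boldsymbol v-\boldsymbol Z\|^2=o(N).\tag{6}
$$

**Step 2: The hidden layer has small entropy.** Let $d=\nu/\rho\in(0,1]$, $G=\sqrt{1-d}V+\sqrt dW$ and $\pi(V)=\mathbb P(G>\tau|V)$. Since $-(1-\pi)\log(1-\pi)\le\pi$,
$$
H(\mathbb 1\{G>\tau\}|V)\le p+p\,\mathbb E[-\log\pi(V)\,|\,G>\tau].
$$
Write $V=\sqrt{1-d}G+\sqrt dW'$ with $W'$ independent of $G$. On $\{G>\tau\}$ we have $\pi(V)\ge Q(\zeta)$, where $\zeta=\sqrt d\tau-\sqrt{1-d}W'$. The bound $-\log Q(\zeta)\le\zeta^2/2+\log(1+|\zeta|)+C$ then gives
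$$
\Phi_k(\nu,\cdot)\le H(\mathbb 1\{G>\tau\}|V)\le p\,(d\tau^2/2+\log\tau+C_0).
$$

Choose $\nu$ so that $n\nu/2$ is a supergradient of $i$ at $r$. Then $i^*(\nu)=i(r)-nr\nu/2$. If this $\nu$ is zero, use positive values decreasing to it. Since $p\le\gamma(\tau)/\tau$, we have $\alpha p\le r\rho/\tau^2$. In the upper bound of (5), the terms linear in $\nu$ therefore cancel, and
$$
h:=\lim\tfrac1NH(\boldsymbol s|\mathcal H)\le i(r)+n\rho r\,\frac{\log\tau+C_0}{\tau^2}<R .
$$

**Step 3: The output retains almost all of this entropy.** A shift by $1/\omega$ flips the parity of $\lfloor\omega z\rfloor$. For Gaussian $z$ of any mean and of variance at least $\theta$, comparison with its shift in total variation gives
$$
\big|\mathbb E(-1)^{\lfloor\omega z\rfloor}\big|\le1/(\omega\sqrt\theta).\tag{7}
$$
We also use the fact that a random sign of mean $\beta$ has entropy at least $(1-\beta^2)\log2$.

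Fix $R'\in(h,R)$ and $\varepsilon_1>0$. Let $\boldsymbol y'$ consist of the first $\lfloor NR'/\log2\rfloor$ output bits. Choose $r'$ large, and then $0<\theta\le\min(\varepsilon_1,p/2)$ small, so that
$$
i_{k+1}(r')-n\alpha r'\theta/2\ge h-\varepsilon_1.
$$
Apply the lower bound of (5) to $\boldsymbol y'$ with $\nu=\theta$, and let its signal-to-noise ratio tend to infinity. By (7), the first entry of the minimum is then at least $R'(1-1/(\omega^2\theta))$. Hence, for all large $\omega$,
$$
\lim\tfrac1NH(\boldsymbol y'|\mathcal H)\ge h-\varepsilon_1 .
$$

**Step 4: The output nearly determines the hidden layer.** By exchangeability, the successive conditional entropies of the output bits are nonincreasing. Their sum is at most $H(\boldsymbol s|\mathcal H)$. Thus a further bit, generated by a fresh row $\boldsymbol c$, has entropy given $(\boldsymbol y,\mathcal H,\boldsymbol c)$ at most $\varepsilon_1\log2/(R-R')+o(1)$.

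Draw $\hat{\boldsymbol s}$ from the posterior of $\boldsymbol s$ given $(\boldsymbol y,\mathcal H)$. The entropy bound for signs gives
$$
\mathbb E(-1)^{\lfloor\omega\boldsymbol c^T\boldsymbol s\rfloor+\lfloor\omega\boldsymbol c^T\hat{\boldsymbol s}\rfloor}\ge1-\frac{\varepsilon_1}{R-R'}-o(1).\tag{8}
$$
Let $e_{10},e_{01},e_{11}$ be the fractions of positions at which $(s_a,\hat s_a)$ has the indicated value. For fixed $\boldsymbol s$ and $\hat{\boldsymbol s}$, the variance of $\boldsymbol c^T\boldsymbol s$ given $\boldsymbol c^T\hat{\boldsymbol s}$ is
$$
e_{10}+\frac{e_{01}e_{11}}{e_{01}+e_{11}}\qquad(\text{with }0/0=0).
$$
This is at least $\theta/4$ if $e_{10}+e_{01}\ge\theta$ and $e_{10}+e_{11}\ge\theta$. The second condition holds with probability tending to one. For $\omega\ge4/\sqrt\theta$, (7) and (8) therefore imply
$$
\mathbb P\big(\|\hat{\boldsymbol s}-\boldsymbol s\|^2\ge\theta M\big)\le\frac{2\varepsilon_1}{R-R'}+o(1).
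$$
Take $\hat{\boldsymbol Y}=\mathcal T(\hat{\boldsymbol s})$ and $\varepsilon_1$ small. Equation (6) and the moment bounds on $\|\boldsymbol H\|$ complete the proof. ∎

## IV. Asymptotic Analysis for $L$-Layer Case

### A. Results for Compression by ML-GLM

**Theorem 2 (Converse: $L$-layer).** *There is an absolute constant $c>0$ with the following property. Let $0<D<\operatorname{Var}X$ and $u=r_D\,m(2r_D)$. Every network of width at most $K$, of any depth, with finite-valued output and $\liminf\mathrm{MSE}_N\le D$ satisfies*
$$
R\ \ge\ \lim\tfrac1NH(\boldsymbol y|\mathcal H)\ \ge\ I_X(r_D)+\frac{c\,u}{\Lambda(K/u)} .
$$

Together, Theorems 1 and 2 give
$$
\boxed{\,R_K(D)=I_X(r_D)+\Theta\Big(\frac{\log\log K}{\log K}\Big)\,}
$$
as $K\to\infty$, with constants depending on the source and on $D$. There are three consequences.

1) *Width.* An excess rate of $\varepsilon$ requires, and is achieved with, width $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. Neither depth nor entropy coding of the output avoids this cost.

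2) *Depth.* A single layer of rate $R$ has width at most $R/\log2$. Its rate is therefore bounded away from $I_X(r_D)$, uniformly over activations.

3) *Comparison with Shannon's function.* For Gaussian $X$, we have $I_X(r_D)=\frac12\log(\operatorname{Var}X/D)$, which is Shannon's rate. For every other source, $I_X(r_D)$ is strictly larger than Shannon's rate at every $D\in(0,\operatorname{Var}X)$.

To prove the last assertion, suppose equality holds, and put $r=r_D$. Then $X\to\hat x(Y)=\mathbb E[X|Y]$, with $Y=\sqrt rX+Z$, is an optimal test channel. By [20], the posterior of an optimal test channel has density $C(x)e^{-\lambda(x-\hat x)^2}$ with respect to the prior, for some $\lambda>0$. Since $\hat x(y)$ is strictly increasing, this density is also proportional to $e^{\sqrt rxy-rx^2/2}$. Comparing two values of $y$ shows that $\hat x(y)$ is affine. Hence $\log\mathbb Ee^{\sqrt rXy-rX^2/2}$ is quadratic in $y$, and $X$ is Gaussian.

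### B. Proof, Part 1: A Scalar Inequality

In (4), a layer adds $n_{\ell+1}\delta_\ell/2$ to the rate. We shall see that a finite-valued output forces the quantities $n_{\ell+1}(a_\ell-b_\ell)$ to add up to at least a fixed amount. Since the depth is unrestricted, we need a bound on $a_\ell-b_\ell$ that is almost linear in $\delta_\ell$.

**Lemma 5.** *Let $W$ be standard normal, let $S$ be bounded and arbitrarily dependent on $W$, and let $Y=S+Z$ with $Z$ independent of $(W,S)$. Put*
$$
a=\mathbb E\big[\mathbb E[W|Y]^2\big],\qquad b=\operatorname{mmse}(S|Y),\qquad\delta=2I(S;Y)-a .
$$
*Then, with an absolute constant $C$,*
$$
\delta\ge a^2/2,\qquad a-b\le C\,\delta\,\Lambda(1/\delta),\tag{9}
$$
*where the last expression is zero at $\delta=0$. The same holds for $(a_\ell,b_\ell,\delta_\ell)$ when $f_\ell$ is smooth.*

*Proof.* The first inequality follows from $I(S;Y)\ge I(W;Y)\ge-\frac12\log(1-a)$. For the second, since $a\le1$, we may assume that $\delta$ is positive and below a small absolute constant. Then $I(S;Y)\le\sqrt\delta$. Put $T=\log(1/\delta)$, and let $\lesssim$ hide absolute constants.

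We use the Gaussian tail bounds
$$
\mathbb E[W^2\mathbb 1_E]\lesssim q\log(1/q),\qquad \mathbb E[|W|\mathbb 1_E]\lesssim q\sqrt{\log(1/q)}\qquad\text{when }\mathbb P(E)\le q\le\tfrac12 .
$$

Let $p$ be the density of $Y$, and set
$$
\mu(y)=\mathbb E[W|Y=y],\qquad\phi=\gamma(y-S),\qquad\psi=p(y)e^{\mu(y)W-\mu(y)^2/2}.
$$
Both $\mathbb E\int\phi\,dy$ and $\mathbb E\int\psi\,dy$ equal one. Hence
$$
\mathbb E\int\Big(\phi\log\frac\phi\psi-\phi+\psi\Big)dy=I(S;Y)-\frac a2=\frac\delta2 .\tag{10}
$$
The integrand is at least $(\sqrt\phi-\sqrt\psi)^2$.

**Step 1: A fourth moment bound.** Relative entropy dominates squared Hellinger distance, so $\mathbb E\int(\sqrt\phi-\sqrt p)^2dy\le\sqrt\delta$. Some value of $S$ satisfies the same bound, and we translate that value to zero. The triangle inequality gives $\mathbb E(1-e^{-S^2/8})\lesssim\sqrt\delta$. Thus $\mathbb E\min(S^2,1)\lesssim\sqrt\delta$.

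For $|y|\le1$, it follows that $|p(y)-\gamma(y)|\lesssim\delta^{1/4}$ and
$$
|\mu(y)|=\frac{|\mathbb E[W(\gamma(y-S)-\gamma(y))]|}{p(y)}\lesssim\delta^{1/4}.
$$
In the norm of $L^2[-1,1]$, we therefore have $\mathbb E\|\sqrt\psi-\sqrt\gamma\|^4\lesssim\delta$. Also $\min(|S|,1)\lesssim\|\sqrt\phi-\sqrt\gamma\|$, and so
$$
\min(|S|,1)\lesssim\min\big(\|\sqrt\phi-\sqrt\psi\|,1\big)+\|\sqrt\psi-\sqrt\gamma\|.
$$
Taking fourth moments and using (10) yields
$$
\mathbb E\min(S^4,1)\lesssim\delta,\qquad\text{in particular}\quad\mathbb P(|S|>1)\lesssim\delta .\tag{11}
$$

**Step 2: Large values are rarer still.** Put $B=\sqrt{T/2}$. We show that
$$
\mathbb P(|S|>B)\lesssim\delta/\log T .\tag{12}
$$
First let $\mathcal B=\{y:|\mu(y)|\ge\sqrt T/12\}$. Split $\mu=\mu_0+\mu_1$, where $\mu_1(y)=\mathbb E[W\mathbb 1\{|S|>1\}|Y=y]$. By (11), $\mathbb E\mu_1(Y)^2\lesssim\delta T$. Hence $\mathbb P(|\mu_1(Y)|\ge\sqrt T/24)\lesssim\delta$.

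Given $Y=y$ and $|S|\le1$, the law of $W$ has density at most $4e^{2|y|}$ relative to $\mathcal N(0,1)$. Its squared mean is at most twice its relative entropy, so $\mu_0(y)^2\le4|y|+3$. Thus $|\mu_0(Y)|\ge\sqrt T/24$ requires $|Y|\gtrsim T$, which has probability $\lesssim\delta$ by (11). Consequently $\mathbb P(Y\in\mathcal B)\lesssim\delta$.

Now let $F=\{|S|>B,\ |Z|\le1\}$ and $\kappa=T^{-1/4}$, and evaluate $\phi$ and $\psi$ at $y=Y$. On $F$ we have $|Y|\ge B-1$. For such arguments,
$$
p(y)\le\mathbb P(|S|>1)+\gamma(B-2)\le\delta^{1/5},\qquad\text{so}\quad\log(\kappa/p(y))\ge T/6 .
$$
On $F\cap\{\psi>\kappa\}$, we have $W^2>2\log(\kappa/p(Y))$, because $\psi\le p(Y)e^{W^2/2}$. We also have $\mu(Y)W\ge T/6$, so either $|W|>2\sqrt T$ or $Y\in\mathcal B$. The joint density of $(W,Y)$ is at most $\gamma(w)$. Therefore
$$
\begin{aligned}
\mathbb P(F,\psi>\kappa)&\le2\delta^2+\int_{\mathcal B\cap\{|y|\ge B-1\}}2Q\Big(\sqrt{2\log(\kappa/p(y))}\Big)dy\\
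&\lesssim\delta^2+\int_{\mathcal B}\frac{p(y)}{\kappa\sqrt T}\,dy\ \lesssim\ \delta T^{-1/4}.
\end{aligned}
$$
On $F\cap\{\psi\le\kappa\}$, we have $\phi\ge\gamma(1)$, so the integrand in (10) is $\gtrsim\phi\log T$. This event therefore has probability $\lesssim\delta/\log T$. Since $\mathbb P(F)=\mathbb P(|Z|\le1)\,\mathbb P(|S|>B)$, (12) follows.

**Step 3: Cancellation on the remaining event.** Let primes denote conditioning on $\{|S|\le B\}$. Revealing whether this event occurs can only increase $a$ and decrease $b$. Hence
$$
a-b\le\mathbb E[W^2\mathbb 1\{|S|>B\}]+\mathbb P(|S|\le B)\,(a'-b').
$$
The first term is $\lesssim\delta T/\log T$ by (12). It remains to show that $a'-b'\lesssim\delta$.

Let $\bar S$ and $\bar W$ be centered under $\mathbb P'$, and put $\sigma^2=\mathbb E'\bar S^2$. By (11),
$$
\sigma^2\le\mathbb E'S^2\lesssim\sqrt\delta,\qquad|\mathbb E'W|\lesssim\delta\sqrt T,\qquad\mathbb E'\bar W^2\le1+O(\delta).
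$$
Split at $|S|=1$, and apply Cauchy–Schwarz on the inner part. For $j\ge2$ this gives
$$
|\mathbb E'\bar W\bar S^j|+|\mathbb E'\bar S^j|\lesssim2^j\sqrt\delta+(B+1)^j\delta\sqrt T .\tag{13}
$$
For $\Xi\in\{\bar W,\bar S\}$, Jensen's inequality in the denominator and the Hermite expansion in the numerator give
$$
\mathbb E'\big[\mathbb E'[\Xi|Y]^2\big]=\int\frac{\big(\mathbb E'[\Xi e^{\bar Sy-\bar S^2/2}]\big)^2}{\mathbb E'e^{\bar Sy-\bar S^2/2}}\gamma(y)\,dy\le e^{\sigma^2/2}\sum_{j\ge1}\frac{(\mathbb E'\Xi\bar S^j)^2}{j!}.
$$
For $\Xi=\bar W$, the term $j=1$ is at most $(1+O(\delta))\sigma^2$. By (13), all remaining terms of both series have sum
$$
\lesssim\delta+\delta^2T(B+1)^2e^{(B+1)^2}\lesssim\delta,
$$
because $(B+1)^2=T/2+O(\sqrt T)$. Since $\sigma^4\lesssim\delta$, we obtain $a'\le\sigma^2+O(\delta)$ and $b'\ge\sigma^2-O(\delta)$. This proves (9).

**Step 4: Averaging.** For a layer, apply (9) conditionally on $V$. The first inequality averages by Jensen's inequality. For the second, use $x\Lambda(1/x)\le(x+\delta_\ell)\Lambda(1/\delta_\ell)$, which costs a factor of two. ∎

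### C. Proof, Part 2: Tracing Back Through the Layers

**Lemma 6.** *Consider a smooth network of width at most $K$, and fix $t\ge0$ and $r_{L+1}>0$. There are $r_1,\dots,r_L\ge0$ and $\Gamma_1,\dots,\Gamma_L\ge0$ such that, for all $k\le L$ and $t'\ge0$,*
$$
i_{L+1}^{t'}(r_{L+1})\le i_k^{t'}(r_k)+\Gamma_k,\qquad\text{with equality at }t'=t.\tag{14}
$$
*Put $u_\ell=2r_\ell\,\partial_+i_\ell^t(r_\ell)$, where $\partial_+$ is the right derivative. If $u_1\ge w>0$ and $u_{L+1}<w/2$, then $\Gamma_1\ge c\,w/\Lambda(K/w)$ for an absolute constant $c>0$.*

*Proof.* We proceed backward from the output. Given $r_{\ell+1}$, let $\nu_\ell$ be a limit point of minimizers of (3), at side information $t$, as $r\downarrow r_{\ell+1}$. By lower semicontinuity, $\nu_\ell$ is a minimizer at $r_{\ell+1}$. From now on, evaluate $a_\ell,b_\ell,\delta_\ell,\hat r_\ell$ at $(\nu_\ell,r_{\ell+1})$.

At any minimizer for $r>r_{\ell+1}$, the number $n_{\ell+1}\partial_r\Phi_\ell$ is a supergradient of $i_{\ell+1}^t$ at $r$. It is therefore at most $\partial_+i_{\ell+1}^t(r_{\ell+1})$. Taking the limit and using (2) gives
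$$
n_{\ell+1}b_\ell\le u_{\ell+1}.\tag{15}
$$

Set $r_\ell=\hat r_\ell$. By (2)–(4),
$$
i_{\ell+1}^t(r_{\ell+1})=\tfrac12n_{\ell+1}\delta_\ell+\tfrac12n_\ell r_\ell\nu_\ell+(i_\ell^t)^*(\nu_\ell)\ge\tfrac12n_{\ell+1}\delta_\ell+i_\ell^t(r_\ell)\ge i_{\ell+1}^t(r_{\ell+1}).
$$
Both inequalities are thus equalities. The last one also holds as an inequality for every $t'$, by (4). Summation proves (14) with $\Gamma_k=\frac12\sum_{\ell\ge k}n_{\ell+1}\delta_\ell$.

Equality in the first inequality means that $n_\ell\nu_\ell/2$ is a supergradient of $i_\ell^t$ at $r_\ell$. Hence
$$
u_\ell\le n_\ell r_\ell\nu_\ell=n_{\ell+1}a_\ell .\tag{16}
$$
Let $j$ be the first index with $u_j<w/2$. For $\ell<j$, (16) gives $a_\ell\ge w/(2K)$, and so $\delta_\ell\ge w^2/(8K^2)$. By (15), (16) and Lemma 5,
$$
\frac w2\le\sum_{\ell<j}(u_\ell-u_{\ell+1})\le\sum_{\ell<j}n_{\ell+1}(a_\ell-b_\ell)\le2C\,\Lambda(8K^2/w^2)\,\Gamma_1 .
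$$
The bound $\Lambda(8x^2)\le3\Lambda(x)$ finishes the proof. ∎

*Proof of Theorem 2.* Let $h^t=\lim\frac1NH(\boldsymbol y|\mathcal H,\boldsymbol U_t)$, so that $h^t\le h^0\le R$. Fix $0<t\le r_D/4$. Since $\boldsymbol U_t$ is independent of $(\boldsymbol y,\mathcal H)$ given $\boldsymbol x$,
$$
I(\boldsymbol x;\boldsymbol U_t|\boldsymbol y,\mathcal H)=NI_X(t)+H(\boldsymbol y|\mathcal H,\boldsymbol U_t)-H(\boldsymbol y|\mathcal H).\tag{17}
$$
By I-MMSE, the left side is at most $tN\,\mathrm{MSE}_N/2$. Thus
$$
I_X(t)+h^t-h^0\le tD/2 .\tag{18}
$$

Fix $\varepsilon>0$. By Lemma 4, we can choose $r_{L+1}$ large, and then a smooth approximation, so that $|\tilde i_{L+1}^{t'}(r)-h^{t'}|\le\varepsilon$ for $t'\in\{0,t\}$ and $r\in\{r_{L+1}/2,\,r_{L+1}\}$. Apply Lemma 6 to this approximation. Concavity gives $u_{L+1}\le8\varepsilon$.

Using (14) with $k=1$ in (18), we obtain
$$
\frac{tD}2+2\varepsilon\ge I_X(r_1+t)-I_X(r_1)\ge\frac t2\,m(r_1+t).
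$$
For small $\varepsilon$, this forces $r_1+t\ge r_D-t$. The equality case of (14) also gives
$$
h^0+\varepsilon+I_X(t)\ge I_X(r_1+t)+\Gamma_1 .\tag{19}
$$

If $r_1+t\ge2r_D$, the right side of (19) is at least $I_X(2r_D)\ge I_X(r_D)+u/2$. Otherwise,
$$
u_1=r_1\,m(r_1+t)\ge(r_D-2t)\,m(2r_D)\ge u/2 .
$$
For $\varepsilon<u/32$, Lemma 6 then applies with $w=u/2$. After adjusting $c$, the right side of (19) is in both cases at least $I_X(r_D-t)+cu/\Lambda(K/u)$. Let $\varepsilon\downarrow0$ and then $t\downarrow0$. ∎

### D. Extension to a Fixed Sensing Front End

Suppose now that the layers up to a regular $\boldsymbol v=\boldsymbol x^{(k)}$ are prescribed, and only the later layers may be designed. The target is still $\boldsymbol x$. A front end may hide a global sign, as in phase retrieval, so this subsection allows vanishing side information.

For an observation $\boldsymbol o$, put $e(\boldsymbol o,t)=\limsup\frac1N\operatorname{mmse}(\boldsymbol x|\boldsymbol o,\mathcal H,\boldsymbol U_t)$. Define
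$$
\mathcal M(r)=\lim_{t\downarrow0}e(\sqrt r\boldsymbol v+\boldsymbol Z,t),\qquad D^+(R)=\lim_{t\downarrow0}\,\inf e(\boldsymbol y,t).
$$
The infimum runs over back ends of rate at most $R$, of any depth and width. Write $i=i_k^0$.

**Theorem 3 (Fixed front end).** *If $i(r)>R$, then $D^+(R)\ge\mathcal M(r)$. If $i(r)<R$, then $D^+(R)\le\mathcal M(r)$, and two-layer back ends suffice.*

*Proof.* Let $\Delta_y(t)$ and $\Delta_r(t)$ be the limiting normalized MMSEs for the observations $\boldsymbol y$ and $\sqrt r\boldsymbol v+\boldsymbol Z$, averaged over side information strengths in $[t,2t]$. By I-MMSE, (17) and its analogue for the Gaussian observation,
$$
\begin{aligned}
\tfrac t2\Delta_y(t)&=I_X(2t)-I_X(t)+h^{2t}-h^t,\\
\tfrac t2\Delta_r(t)&=I_X(2t)-I_X(t)+i_k^{2t}(r)-i_k^t(r).
\end{aligned}
$$
Each average lies between $e(\cdot,2t)$ and $e(\cdot,t)$, so it may replace $e$ in the definitions. Also, $\Delta_r(t)$ is nonincreasing in $r$.

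Suppose $i(r)>R$. For all small $t$, independently of the back end, we have $i_k^{2t}(r)\ge i(r)-I_X(2t)>R$. Take $r_{L+1}$ large, and apply Lemma 6 at strength $2t$ to a close smooth approximation. The equality in (14) forces $r_k\le r$. By (14) and the monotonicity of $\Delta_r$,
$$
\tilde i_{L+1}^{2t}(r_{L+1})-\tilde i_{L+1}^t(r_{L+1})\ge\tilde i_k^{2t}(r_k)-\tilde i_k^t(r_k)\ge\tilde i_k^{2t}(r)-\tilde i_k^t(r).
$$
Passing to the limit gives $\Delta_y(t)\ge\Delta_r(t)$ for every back end.

Now suppose $i(r)<R$. The case $r=0$ is trivial. Otherwise choose $r'>r$ with $i(r')<R$. By Lemma 1 with $\tau$ large, a two-layer back end provides $\hat{\boldsymbol Y}$ arbitrarily close to $\sqrt{r'}\boldsymbol v+\boldsymbol Z$ in normalized mean square. Form $\boldsymbol o$ by adding independent Gaussian noise of variance $r'/r-1$ to $\hat{\boldsymbol Y}$. Conditionally on the front-end weights only,
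$$
I(\boldsymbol U_{t'};\boldsymbol o)=I(\hat{\boldsymbol Y};\boldsymbol o)-I(\hat{\boldsymbol Y};\boldsymbol o|\boldsymbol U_{t'}),\qquad t'\in\{t,2t\}.
$$
By Lemma 2, after division by $N$, this is arbitrarily close to $I(\boldsymbol U_{t'};\sqrt r\boldsymbol v+\boldsymbol Z)/N$. The averaged MMSE from $\boldsymbol o$ is therefore arbitrarily close to $\Delta_r(t)$. Since $\boldsymbol o$ is generated from $(\boldsymbol y,\mathcal H)$, we get $\inf\Delta_y(t)\le\Delta_r(t)$. Let $t\downarrow0$. ∎

For compressed sensing, $\boldsymbol v=\boldsymbol H\boldsymbol x+\sigma\boldsymbol w$ with standard Gaussian $\boldsymbol w$. The codebooks of [8], [9] simulate the channel $\sqrt r\boldsymbol v+\boldsymbol Z$ at rate $\frac{n_2}2\log(1+r(\rho_1+\sigma^2))$. By (5),
$$
i(r)\le\tfrac{n_2}2\log\big(1+r(\nu+\sigma^2)\big)+i_1^*(\nu).
$$
Strict concavity of $I_X$ gives $i_1^*(\nu)=o(\rho_1-\nu)$ as $\nu\uparrow\rho_1$. The rate in Theorem 3 is thus strictly smaller for every $r>0$ and every source, including the Gaussian one.

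## V. Conclusions

We determined the best trade-off between output rate and estimation error over all ML-GLMs. The cost of an equivalent AWGN channel is the mutual information of that channel, and two layers approach this cost. At relative width $K$, an excess of order $\log\log K/\log K$ is achievable and is unavoidable at any depth.

The results take $N\to\infty$ with the architecture fixed, and they place no limit on the complexity of the estimator. The constants in the upper and lower bounds do not match. Whether additional layers improve the constant in Theorem 1 remains open.

## References

[1] H. Zhang, Q. Zou, and H. Yang, "Estimation for high-dimensional multi-layer generalized linear model – Part I: The exact MMSE estimator," arXiv:2007.09826, 2020.

[2] A. Manoel, F. Krzakala, M. Mézard, and L. Zdeborová, "Multi-layer generalized linear estimation," *Proc. IEEE ISIT*, 2017.

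[3] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019; arXiv:1708.03395.

[5] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *Proc. NeurIPS*, 2018.

[6] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," *Commun. Math. Phys.*, 2023; arXiv:2108.12615.

[7] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," *Proc. Allerton Conf.*, 2017.

[8] A. Kipnis, G. Reeves, and Y. C. Eldar, "Single letter formulas for quantized compressed sensing with Gaussian codebooks," *Proc. IEEE ISIT*, 2018.

[9] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

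[10] A. Kipnis, G. Reeves, Y. C. Eldar, and A. J. Goldsmith, "Compressed sensing under optimal quantization," *Proc. IEEE ISIT*, 2017.

[11] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," arXiv:2212.13468.

[12] K. Kögler, A. Shevchenko, H. Hassani, and M. Mondelli, "Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth," arXiv:2402.05013.

[13] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[14] G. Reeves and R. Venkataramanan, "Lossy compression via sparse regression codes: Generalized construction and finite-length bounds," arXiv:2608.14494, 2026.

[15] A. No and T. Weissman, "Rateless lossy compression via the extremes," *IEEE Trans. Inf. Theory*, 2016.

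[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[17] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[18] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[19] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.

[20] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, 1974.
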